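# Analysis of Wait-Free Persistent Dictionaries with O(log log n) Expected Amortized Time on Oblivious Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

The cache-trie has expected constant-time operations but no snapshots [1]. The Ctrie has constant-time writable snapshots, but its operations take $O(\log n)$ time [2]. For a single thread, Dietz showed that old versions can be read and updated in doubly logarithmic time [4].

We obtain this bound for any number of asynchronous processes. We give a wait-free, fully persistent dictionary whose only mutable part is a cache of write-once entries. Let $n$ be a known bound on the size of a version, and count a cache access as one step. A lookup takes $O(\log\log n)$ steps in the worst case. If the operations are chosen independently of the algorithm's coins, updates take $O(\log\log n)$ expected amortized steps, at any contention and against a scheduler that knows all the coins. With fully random hashing and a known bound on the number of updates, the amortized bound also holds in compact memory. The lookup time matches a known lower bound.

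## Results and Data Structure

A *fully persistent dictionary* has two operations. The call `lookup(v,k)` returns the value of the key $k$ in the version $v$. The call `update(v,k,val)` returns a new version and leaves $v$ unchanged. Removal is an update with the value `absent`. Any process may use any version that has been returned.

Processes are asynchronous and may crash. They share a memory with read, write and `CAS`. A word holds a key, a value, a pointer or a counter. A word instruction, or drawing a uniform random integer, is one step.

The *cache* maps addresses of $O(1)$ words to values, all initially `null`. The call `get(α)` returns the entry at $\alpha$. The call `put(α,y)` sets the entry to $y$ if it is `null`, and returns the resulting entry. In a sparse address space, these calls are one read and one `CAS`.

A *workload* is a finite set of operations. Each specifies its arguments, and its input version is either the initial empty version or the result of a specified update. The workload is *oblivious* if it is fixed before the coins are drawn. Results never depend on the coins or on the schedule, so a determinate parallel program has an oblivious workload.

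**Main Theorem.** *Suppose that no version has more than $n$ keys, where $n\ge4$ is known. In claims 1–3, a cache access counts as one step.*

1. *The dictionary in Figures 1–5 is linearizable and wait-free. A lookup only reads, and takes $O(\log\log n)$ steps. An update takes $O(\log^4 n\log\log n)$ steps.*
2. *For an oblivious workload of $M$ operations,*
$$\mathbb E_{\text{coins}}\Big[\max_{\text{schedules}}\ \text{total steps}\Big]=O(M\log\log n).$$
3. *Every execution of $M$ operations, even adaptively chosen ones, takes $O(cM\log\log n)$ steps if at most $c$ are pending at a time.*
4. *Suppose also that a bound $m$ on the number of updates is known, that the updates have distinct names fixed with the workload, and that fully random hash functions take constant time. Then the cache has a wait-free implementation in initially zero memory for which claim 2 holds with all steps counted. On an oblivious workload, the dictionary uses $O(m\log\log n+\log n)$ words in expectation.*

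Corollary B.12 derives a lock-free mutable dictionary with constant-time writable snapshots and $O(\log\log n)$-step lookups. Writers on one mutable dictionary compete for a single pointer, so their bound depends on the contention. We do not address memory reclamation.

**Earlier work.** Path copying [3] is wait-free and costs $\Theta(\log n)$ per operation. Dietz's arrays [4], refined by Straka [5], use $O(1)$ words per update, which is less than we use. They are sequential, and they repeatedly relabel a global order on the versions. Running such a structure with helping gives a bound that grows with the contention. The wait-free arrays of Kumar, Blelloch and Harper [6] take constant time on a newest version, but logarithmic time to read an older version and linear time to update it. The snapshots of Wei et al. [7] are read-only, and a read takes time proportional to the number of later changes to the location. We know of no earlier non-blocking fully persistent dictionary in which both operations take $o(\log n)$ amortized steps independently of the contention.

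We borrow the recursion of van Emde Boas [9], the spreading of rebuilding over later operations [10], long-path decompositions [11], and the analysis of shared work by records of permutations [12]. The new idea is to run the van Emde Boas recursion on the branching history itself, so that nothing is ever relabeled. Lemma A.5 shows that branching increases the cost of this recursion by only a constant factor.

**Parameters.** Let $h$ be the least power of two with $h\ge\log_2 n$. Put
$$\lambda=1+\log_2h=\Theta(\log\log n),\qquad g=h^2,\qquad B=h^3.$$

**Commits.** A version keeps its latest updates in a *buffer*, which is an immutable balanced search tree with at most $B$ keys. Every $B$-th update along a history seals the buffer into a *commit*. Commits form a tree, in which "above" means closer to the root. A commit *writes* $k$ if its buffer contains $k$. For a non-root commit $u$, let $up(u,j)$ be its deepest proper ancestor whose depth is divisible by $2^j$. This pointer is stored in `u.state.up[j]`.

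```
class Version(commit, buffer, count)
class Commit(parent, depth, buffer, state)
class State(up[0..h], todo, kept)
class Item(key, end, old, new)

root    = Commit(null, 0, empty, null)
initial = Version(root, empty, uniform in 0..B-1)
put(STATE,root, State([root,...,root], Nil, Nil))

def update(v, k, val) =
  b = v.buffer with k mapped to val
  u = v.commit
  if (v.count+1 < B) return Version(u, b, v.count+1)
  st = advance(u)
  return Version(Commit(u, u.depth+1, b, st), empty, 0)

def lookup(v, k) =
  if (k in v.buffer) return v.buffer[k]
  if (v.commit == root) return absent
  if (k in v.commit.buffer) return v.commit.buffer[k]
  y = search(v.commit.parent, k)
  return (y == null) ? absent : y.buffer[k]
```
**Figure 1.** Data Types and Basic Operations

**Segments.** A *segment of level $j$* is a downward path of $2^j$ commits whose last commit $x$, its *end*, has a positive depth divisible by $2^j$. For $i\ge j$, its *$i$-anchor* is $up(x,i)$. A segment writes $k$ if one of its commits does.

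**Intervals.** The *intervals* form a binary tree with root $[0,h]$. If $hi-lo>1$, then $[lo,hi]$ has the left child $[lo,mid]$ and the right child $[mid,hi]$, where $mid=(lo+hi)/2$. Intervals have $\lambda$ different lengths. Each $j$ with $0<j<h$ is the midpoint of exactly one interval, which we denote by $[j^-,j^+]$. We set $0^+=h$.

**Items and markers.** An *item* summarizes the writes to one key in one segment. For every interval $[lo,hi]$, $hi$-anchor and key, the cache has a *marker*, for which the items of level $lo$ compete. An item of level $j$ first tries the marker of $[j,j^+]$. If it wins, it stops. If it loses in an interval that has children, it tries the left child, and it is later merged into items of level $mid$, which try the right child.

```
def search(u, k) =
  repeat 3 times
    if (u == root) return null
    y = find(u, k)
    if (y != null) return y
    u = up(u,h)
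  return get(FULL,u,k)

def find(u, k) =
  return the deepest non-null y in collect(u, 0, h, k) with
    up(u,h).depth < y.depth <= u.depth and ancestor(u, y.depth) == y,
    or null if there is none

def collect(v, lo, hi, k) =
  w = get(MARK,lo,hi,up(v,hi),k)
  C = (w == null) ? {} : {w.old, w.new}
  if (hi == lo+1)
    return C + {get(LAST,lo,v,k), get(LAST,lo,up(v,lo),k)}
  mid = (lo+hi)/2
  repeat 3 times
    if (get(MARK,lo,mid,up(v,mid),k) != null)
      return C + collect(v, lo, mid, k)
    v = up(v,mid)
    if (v == root) return C
  return C + collect(v, mid, hi, k)

def ancestor(u, d) =
  if (u.depth-d < 4) return the commit at depth d, by parent pointers
  j = floor(log2(u.depth-d)) - 2
  x = u
  while (x.depth >= d + 2^j) x = up(x,j)
  return get(ANC,j,x,x.depth-d)
```
**Figure 2.** Searching the Commit Tree

**Jobs.** Each segment of level $j$ has a *job* of $2^j$ *rounds*. The job is run by the updates that create commits between $2^j$ and $2^{j+1}-1$ below the end of the segment. For $j<h$, a round has two *pieces*, and a piece has $g$ *tasks*. The keys of a buffer are dealt in sorted order into $g$ *lanes* of at most $h$ keys, and a task handles one lane of one commit. A job of level $h$ stores a full copy of the dictionary.

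```
def advance(u) =
  st = get(STATE,u)
  if (st != null) return st
  put(INPUT,u, the lanes of Item(k, u, search(u.parent,k), u)
               for k in u.buffer)
  (todo, kept) = (u.state.todo, u.state.kept)
  e = u.depth+1
  for j in 0..h with 2^(j+1) <= e
    t = e mod 2^j                    // round t of the job of (j,x)
    x = the commit at depth e-t-2^j on the path to u
                                     // at most two hops of up(.,j)
    if (j < h)
      put(ANC,j,x,t, (t == 0) ? x : get(ANC,j,x,t-1).parent)
      share(j, x, 2t); share(j, x, 2t+1)
    else (todo, kept) = checkpoint(x, t, todo, kept)
  for j in 0..h
    next[j] = (2^j divides u.depth) ? u : up(u,j)
  return put(STATE,u, State(next, todo, kept))

def share(j, x, s) =                 // me is the name of this update
  for r in 0..g-1
    if (put(CLAIM,j,x,s,r, me) == me) task(j, x, s, r)
  for r in a fresh random permutation of 0..g-1
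    if (get(DONE,j,x,s,r) == null) task(j, x, s, r)
```
**Figure 3.** Advancing a Commit and Sharing a Piece

```
def task(j, x, s, r) =
  upward = (s < 2^j)
  d = upward ? x.depth-s : x.depth-2^(j+1)+1+s
  out[hi] = Nil for hi = j+1, j+2, j+4, ..., j⁺
  for it in input(j, x, d, r)        // the item loop
    k = it.key
    if (upward) put(LAST,j,x,k, it.new)
    else if (put(FIRST,j,x,k, d) == d)
      item = Item(k, x, it.old, get(LAST,j,x,k))
      for hi = j⁺, ..., j+4, j+2, j+1
        out[hi] = item :: out[hi]
        if (put(MARK,j,hi,up(x,hi),k, item).end == x) break
  put(DONE,j,x,s,r, out)

def input(j, x, d, r) =
  if (j == 0) return get(INPUT,x)[r]
  i = j⁻
  y = ancestor(x, ceil(d/2^i) * 2^i)
  return get(DONE,i,y,d-y.depth+2^(i+1)-1,r)[j]
```
**Figure 4.** Merging and Routing Items

```
def checkpoint(x, t, todo, kept) =   // the lists are immutable
  if (t == 0) (todo, kept) = (kept, Nil)
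  y = ancestor(x, x.depth-t)
  P = [(k,y) for k in y.buffer]
  if (todo != Nil) { P = todo.head :: P; todo = todo.tail }
  for (k,z) in P
    if (z.buffer[k] != absent and search(x,k) == z)
      put(FULL,x,k, z); kept = (k,z) :: kept
  return (todo, kept)
```
**Figure 5.** Checkpoints

Let $\sigma$ be the level-$j$ segment that ends at $x$. An item created in Figure 4 is an *item of $\sigma$*, and its *position* is the commit of $\sigma$ at depth $d$. The pair $(\sigma,k)$ *enters* $[j,hi]$ when its item is offered to the marker of that interval. It *wins* if the marker then has the end $x$, and it *loses* otherwise.

Thus, for $0<j<h$, the input of the job of $\sigma$ consists of the items that entered $[j^-,j]$ and belong to level-$j^-$ segments inside $\sigma$. The job scans them by position, first upward and then downward.

## A. Complexity Analysis

This section proves the time and memory bounds. We first count the items, and then count the tasks that are repeated because of contention. After that, we replace the cache by hash tables.

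We use Lemmas B.3–B.5, whose proofs are independent of this section. They show that the inputs of a task are ready when it starts, that all executions of a task agree, and that a task has at most $h$ input items. Until Theorem A.10, a cache access is one step.

**Lemma A.1 (Individual Steps).** *A search, a lookup, and an update that creates no commit each take $O(\lambda)$ steps. One item loop takes $O(h\lambda)$ steps. An update that creates a commit takes $O(B\lambda)$ steps outside item loops, and $O(h^4\lambda)$ steps in all.*

*Proof.* A buffer access takes $O(\log B)=O(\lambda)$ steps. The loop in `ancestor` makes $O(1)$ hops, since the distance is less than $8\cdot2^j$. The recursion in `collect` halves the interval, so it takes $O(\lambda)$ steps and returns $O(\lambda)$ candidates. An item loop handles at most $h$ items and tries at most $\lambda$ markers for each.

A call of `advance` makes at most $2B+1$ searches and $2h$ calls of `share`. It therefore calls `task` $O(hg)=O(B)$ times. Each of these calls takes $O(\lambda)$ steps outside its item loop. ∎

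**Definition A.2 (Active Segments).** Fix a commit tree. It may be the tree of an execution, including the commits of pending updates, or the tree of a whole workload for a given initial count.

A commit is *inner* if it has a child and is not the root. Let $N$ be $B$ times the number of inner commits. A segment of level $j<h$ is *active* if its end has a descendant at distance $2^j$. Among the active level-$j$ segments with a given $j$-anchor, choose one and call it *principal*. The others are *spare*. Let $b_j$ be the number of spare segments of level $j$.

Tasks are run only for active segments. Every inner commit $u$ accounts for $B$ updates applied to versions whose `commit` field is $u$. Hence $N$ is at most the number of updates.

**Lemma A.3 (Spare Segments).** $\sum_j B\,2^jb_j\le2N$.

*Proof.* The level-$j$ segment directly above an active one is active. The active level-$j$ segments therefore form a tree under the root, and $b_j$ is at most the number of its leaves. No end of a leaf segment is an ancestor of another. Each such end starts a downward path of $2^j$ inner commits.

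Partition the inner commits into downward paths, by continuing from each commit into an inner child of maximum height. The ends of the leaf segments of level $j$ lie on distinct paths, each with at least $2^j$ commits. Summing over the paths $P$,
$$\sum_j2^jb_j\le\sum_P\ \sum_{j:\,2^j\le|P|}2^j\le\sum_P2|P|=2N/B.\qquad∎$$

The schedule decides who wins a marker. We next define a superset of the entering pairs that does not depend on the schedule.

**Definition A.4 (Eligible Pairs).** For an interval $I=[lo,hi]$, the set $E_I$ consists of pairs $(\sigma,k)$ in which $\sigma$ is an active level-$lo$ segment that writes $k$. A *class* of $I$ is a maximal subset of $E_I$ with a common key and a common $hi$-anchor.

The set $E_{[0,h]}$ contains all such pairs of level $0$. If $I$ has the left child $L$ and the right child $R$, then:

- $E_L$ is the union of the classes of $I$ that have at least two pairs.
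- $E_R$ contains $(\tau,k)$ if $\tau$ is an active level-$mid$ segment and $(\sigma,k)\in E_L$ for some $\sigma\subset\tau$.

Every pair that enters $I$ belongs to $E_I$, by induction down the tree of intervals. Indeed, a pair enters $L$ only after losing in $I$ to another pair of its class. A pair enters $R$ only if its job has an input item with the same key, and that item entered $L$.

**Lemma A.5 (Conservation).** *For each length, the sum of $|E_I|$ over the intervals of that length is at most $14N$.*

*Proof.* Let $\Phi(I)$ be $|E_I|$ minus the number of classes of $I$. We claim that
$$\Phi(L)+\Phi(R)\le\Phi(I)+B\,2^{mid}b_{mid}.\tag{1}$$

A class of size one contributes to none of the three potentials. Consider a class of $I$ with $s\ge2$ pairs. It splits into $p\ge1$ classes of $L$, one for each $mid$-anchor, and these contribute $s-p$ to $\Phi(L)$.

The pairs that this class produces in $E_R$ all have its key and its $hi$-anchor. They form one class of $R$, or there are none. At most $p$ of them have a principal segment. If $f$ of them have a spare segment, their contribution to $\Phi(R)$ is at most $p+f-1$. The two contributions add up to at most $(s-1)+f$. A spare segment writes at most $B2^{mid}$ keys, so summing over the classes gives (1).

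We have $\Phi([0,h])\le|E_{[0,h]}|\le N$, and no level is the midpoint of two intervals. By (1) and Lemma A.3, the sum of $\Phi$ over the intervals of any one length is at most $3N$. Finally,
$$|E_L|\le2\Phi(I),\qquad|E_R|\le|E_L|+B\,2^{mid}b_{mid}.$$
The children of the intervals of one length thus have at most $12N+2N$ pairs. ∎

**Lemma A.6 (Distinct Tasks).** *If each task that is run is counted once, all item loops together take $O(N\lambda)$ steps.*

*Proof.* Each marker attempt corresponds to an interval $I$ and a pair in $E_I$. By Lemma A.5, there are $O(N\lambda)$ attempts.

Apart from these attempts, a job spends $O(1)$ steps on each input item. The jobs of level $0$ have at most $N$ input items in total. For $0<j<h$, a segment of level $j^-$ lies in at most one principal segment of level $j$. The jobs of level $j$ therefore have at most $|E_{[j^-,j]}|+B2^jb_j$ input items. Summing over $j$ and applying Lemmas A.3 and A.5 gives the claim. ∎

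A task runs at most once from the first loop of `share`. Its claimer may stall, so other processes may have to repeat it in the second loop.

**Lemma A.7 (Repeated Tasks).** *Fix a piece and a set of $q$ updates that may call `share` on it. There is a function $Z$ of their permutations alone that bounds the number of second-loop executions in every schedule, and $\mathbb E Z\le2q\log_2(g+1)$.*

*Proof.* Consider the first moment at which a caller leaves the first loop. All tasks have been claimed. Each task that is not done is occupying its claimer, so the set $Q$ of these tasks has at most $q$ elements. Order $Q$ by the times at which the `DONE` entries are set, placing tasks that are never done last.

Suppose that a caller executes $r$ in the second loop. Then $r\in Q$. When this caller found $r$ not done, all the tasks before $r$ in its permutation were done. Thus $r$ is a *record*: in the order of $Q$, it follows every element of $Q$ that precedes it in the permutation.

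Let $Z_Q$ be the total number of records in the $q$ permutations. Let $Z$ be the maximum of $Z_Q$ over all ordered sets $Q$ of at most $q$ tasks. There are at most $(g+1)^q$ such sets. For a fixed $Q$ and one random permutation, the $i$-th element of $Q$ to appear is a record with probability $1/i$, and these events are independent. Hence
$$\mathbb E\,2^{Z_Q}=\Big(\prod_{i=1}^{|Q|}(1+1/i)\Big)^q\le(g+1)^q.$$
It follows that $\mathbb E\,2^Z\le(g+1)^{2q}$, and Jensen's inequality gives the bound. ∎

**Theorem A.8 (Expected Time).** *For an oblivious workload of $M$ operations, the expected maximum over all schedules of the total number of steps is $O(M\lambda)$.*

*Proof.* Let $K$ be the number of updates in the workload that create a commit. The $i$-th update of a history creates one exactly when $B$ divides $i$ plus the initial count. Therefore $\mathbb EK\le M/B$.

Condition on the initial count. This fixes the commit tree and the possible callers of every piece. By Lemmas A.1, A.6 and A.7, every schedule takes
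$$O\Big(M\lambda+KB\lambda+N\lambda+h\lambda\sum_{\text{pieces}}Z\Big)\tag{2}$$
steps. An update calls `share` at most $2h$ times, so the values of $q$ add up to at most $2hK$. The last term of (2) has expectation $O(Kh^2\lambda^2)=O(KB\lambda)$. Now use $N\le M$, and average over the initial count. ∎

**Theorem A.9 (Adaptive Workloads).** *An execution of $M$ operations, with at most $c$ pending at a time, takes $O(M\lambda+cN\lambda)=O(cM\lambda)$ steps.*

*Proof.* All updates that find the `STATE` entry of $u$ empty are pending when that entry is first set, or at the end of the execution if it is never set. The rest of `advance(u)` therefore runs at most $c$ times for each inner commit $u$. Outside item loops, this costs $O(cN\lambda)$ steps. An update that finds the entry set takes $O(\lambda)$ steps.

An update executes a given task at most once, and it decides to do so before the task is done. By the same argument, each task runs at most $c$ times. Lemma A.6 completes the proof. ∎

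We now remove the sparse address space. The scheduler knows the hash functions, and it can influence which addresses are accessed. The proof must therefore bound the cost of all its choices.

**Theorem A.10 (Memory Footprint).** *Claim 4 of the Main Theorem holds.*

*Proof.* Within an address, represent a commit by the name of the update that creates it. Condition on the initial count, and assume $m\ge1$.

*Ancestor entries.* The end of an active level-$j$ segment starts a path of $2^j$ inner commits, and these paths are disjoint. There are thus at most $a_j=\lfloor m/(B2^j)\rfloor$ such segments. Preallocate $2a_j$ slots, each with an owner field and $2^j$ words. Over all levels, this takes $O(m)$ words.

In round $0$, each caller finds the slot of $x$ by linear probing from a hashed position, claiming an empty owner field with `CAS`. All callers obtain the same slot, and record it in an array of $h$ pointers allocated with $x$. An `ANC` access then takes $O(1)$ steps.

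The set of slots occupied under linear probing does not depend on the insertion order. In every schedule, the cost of finding a slot is therefore bounded by that of an unsuccessful search in the table that holds all active segments of the level. At load at most $1/2$, this cost has expectation $O(1)$ [14]. The slots add $O(h)$ expected steps per commit.

*Other entries.* Use one hash table for the markers of each interval length, and one more for all remaining entries. The hash functions are independent. A bucket is a linked list that grows only at its tail. A `get` scans the list. A `put` scans it and, if the address is missing, tries to append a node with `CAS`, resuming the scan on failure. Both are linearizable and wait-free, with cost linear in the length of the list.

There is a set $U$, independent of the schedule and the hash functions, that contains every address ever written. By Lemma A.5, it has at most $14m$ markers of each length, and $O(m\lambda)$ addresses of the types `FIRST` and `LAST`. It has $O(B)$ further addresses per inner commit, and the `STATE` address of the root. Give each table as many buckets as its bound on the number of addresses. This takes $O(m\lambda)$ words.

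The *load* $X_\alpha$ of an address $\alpha$ is the number of elements of $U$ in its bucket. For fixed $\alpha$, it is at most $1$ plus a binomial variable of mean at most $1$. Hence $\mathbb E\,e^{4X_\alpha}\le C$ for an absolute constant $C$. We bound three kinds of accesses.

1. *Searches.* The arguments of all searches come from a fixed multiset of size $O(M+KB)$. For given arguments, `collect` has at most four outcomes at each recursion step, so it reads one of at most $4^\lambda$ fixed lists of addresses. Each list has at most four addresses in each table. If $S$ is the total load of a list, then $\mathbb E\,e^S\le C^{\lambda+1}$, by Hölder's inequality within a table and independence between tables. The expected maximum of $S$ over the lists is at most $\ln(4^\lambda C^{\lambda+1})=O(\lambda)$. The `FULL` address of a search is fixed.

2. *Item loops run from the second loop of `share`.* The item loops of one piece use keys from one fixed buffer, so they access a fixed set of $O(B\lambda)$ addresses. The maximum load of this set has expectation $O(\log(B\lambda))=O(\lambda)$, and it is independent of $Z$. The last term of (2) now has expectation $O(Kh^2\lambda^3)=O(KB\lambda)$.

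3. *All remaining accesses.* Those outside item loops belong to a fixed multiset of size $O(KB)$. The proof of Lemma A.6, applied to the eligible pairs, places those inside item loops in a fixed multiset of size $O(N\lambda)$. Each element has expected load $O(1)$.

The bound of Theorem A.8 is therefore preserved. Lookups allocate no shared memory, and updates allocate $O(1)$ words per step. Applying the time bound to the updates alone gives $O(m\lambda)$ words in expectation. The initial state adds $O(h)$ words. ∎

Constant-time lookups cannot be combined with cheap persistent updates. This is a known consequence of the predecessor lower bound (see [5]), and we include the reduction for completeness.

**Theorem A.11 (Known Lower Bound).** *Consider a persistent dictionary with $n$ keys and $\Theta(\log n)$-bit words. Suppose that its lookups are deterministic given the memory contents, and that its updates, including initialization, take $\log^{O(1)}n$ expected amortized steps. Then lookups take $\Omega(\log\log n)$ steps in the worst case.*

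*Proof.* Pătraşcu and Thorup [8] prove the following. Let $Y$ be a set of $n$ integers in $[0,n^2)$, each colored red or blue. With $n\log^{O(1)}n$ words of $\Theta(\log n)$ bits, a deterministic query needs $\Omega(\log\log n)$ probes in the worst case to find the color of a predecessor in $Y$.

Insert each key $a\in[0,n)$ with the color of the largest element of $Y$ below $an$, or with a default color if there is none. Then, for $b=0,\dots,n-1$, overwrite every key $a$ for which $an+b\in Y$ with the color of $an+b$, and record the resulting version $v_b$. Now `lookup`$(v_b,a)$ returns the color of the predecessor of $an+b$.

There are $2n$ updates, so for some choice of the coins they write $n\log^{O(1)}n$ cells. Store these cells in a static hash table with constant query time [15], and apply the bound above. ∎

## B. Correctness Proofs

We begin with safety. Its main ingredient is that a marker left by another branch still contains the answer that a search needs. Linearizability and wait-freedom follow, and we finish with writable snapshots. Nothing in this section assumes an oblivious workload.

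**Definition B.1.** A commit is *advanced* once its `STATE` entry is set. A piece is *finished* once all its `DONE` entries are set. A job is *finished* once some process completes its last round.

Let $last(u,k)$ be the deepest commit at or above $u$ that writes $k$, or `null` if there is none. A call `search(u,k)` is *correct* if it returns $last(u,k)$. It is also correct if it returns `null` when $last(u,k)$ maps $k$ to `absent` and lies at or above $up(u,h)$.

**Theorem B.2 (Safety).** *Every lookup returns the value of the latest update of its key in the history of its version, or `absent` if there is none.*

The proof needs the following lemmas.

**Lemma B.3 (Order).** *Let $\sigma$ be a segment of level $j$ with end $x$.*

1. *If some advanced commit at or below $x$ is at distance at least $2^{j+1}-2$ from $x$, then the job of $\sigma$ is finished.*
2. *When a process starts a piece of this job, all its earlier pieces are finished. So are the jobs of the level-$j$ segments above $\sigma$, and the jobs of all lower-level segments that end at or above $x$.*

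*Proof.* A commit is created only after its parent is advanced. Thus all proper ancestors of an existing commit are advanced. Round $t$ of the job is run by `advance(u)` for the commits $u$ at distance $2^j-1+t$ below $x$. Taking $t=2^j-1$ proves the first claim.

A call of `share` returns only when its piece is finished, and the earlier rounds were run for ancestors of $u$. Each of the other jobs in the second claim has its last round at depth at most $x.depth+2^j-2<u.depth$. The first claim applies to it. ∎

In particular, `search` and `ancestor` are called only on advanced commits.

**Lemma B.4 (Ancestors).** *If $u$ is advanced, $d\ge1$ and $0\le u.depth-d<2^h$, then `ancestor(u,d)` returns the commit at depth $d$ on the path to $u$.*

*Proof.* Distances below $4$ are immediate. Otherwise, the loop stops at the end $x$ of the level-$j$ segment that contains depth $d$. Since $u.depth-d\ge4\cdot2^j$, we have $u.depth-x.depth>3\cdot2^j$. By Lemma B.3, the job of this segment is finished. By induction on $t$, its round $t$ stored the commit at distance $t$ above $x$. ∎

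**Lemma B.5 (Idempotence).** *All executions of a task read the same input and make the same cache calls with the same results, where items with equal fields are identified. The input items have distinct keys, all from lane $r$ of the commit at depth $d$. A segment has at most one item per key.*

*Proof.* The input is an `INPUT` entry that the caller has already ensured is set, or a `DONE` entry of a job that is finished by Lemma B.3. A `put` returns the permanent value of its address. A downward piece reads a `LAST` entry only after the upward piece for the same depth has finished, so that entry is set. No result therefore depends on when the task is executed.

A task creates at most one item for each input item, with the same key, depth and lane. This gives the second claim by induction on the level. For each key, the `FIRST` entry admits only one depth, which gives the third claim. ∎

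**Lemma B.6 (Contiguity).** *Let $I=[lo,hi]$. Let $\sigma$ and $\sigma'$ be distinct level-$lo$ segments on one root path, with the same $hi$-anchor and with $\sigma$ above $\sigma'$. Suppose that $(\sigma,k)$ enters $I$ and that $\sigma'$ writes $k$. Then:*

1. *If $\sigma'$ has an item for $k$, its position is the topmost commit of $\sigma'$ that writes $k$.*
2. *By the time the job of $\sigma'$ is finished, $(\sigma',k)$ has entered $I$ and lost.*

*Proof.* By Lemmas B.3 and B.5, the common marker is set before any piece of the job of $\sigma'$ starts. Hence $(\sigma',k)$ loses if it enters. We prove the rest by induction down the tree of intervals.

For $[0,h]$, a segment is one commit, and its job offers an item for every key that it writes. Now assume the lemma for $I$, and consider its children.

If $(\sigma,k)$ enters the left child, then it entered $I$. Segments with the same $mid$-anchor have the same $hi$-anchor. The lemma for $I$ gives the first claim. It also shows that $(\sigma',k)$ loses in $I$, so the same task makes it enter the left child.

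For the right child, $\sigma$ and $\sigma'$ have level $mid$. Since $\sigma$ has an item for $k$, some level-$lo$ segment inside $\sigma$ entered $[lo,mid]$ with the key $k$, and hence entered $I$. When the job of $\sigma'$ starts, the jobs of its level-$lo$ segments are finished. By the lemma for $I$, each of them that writes $k$ has lost in $I$ and entered $[lo,mid]$, with an item positioned at its topmost writer of $k$.

The input of the job of $\sigma'$ thus has an item positioned at the topmost writer of $k$ in $\sigma'$. The downward scan meets it before any other item for $k$. It creates the item of $\sigma'$ at that position and offers it to $[mid,hi]$. ∎

**Lemma B.7 (Item Fields).** *Let the level-$j$ segment $\sigma$ with end $x$ have an item for $k$ at position $y$. Its field `old` is the result of a completed call `search(y.parent,k)`. Its field `new` and the entry `(LAST,j,x,k)` both equal the deepest commit of $\sigma$ that writes $k$.*

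*Proof.* Both claims are immediate at level $0$. At higher levels, the position and `old` are inherited together.

Some level-$j^-$ segment inside $\sigma$ entered $[j^-,j]$ with the key $k$. By Lemma B.6, so did the lowest such segment that writes $k$. The upward scan meets its item first. By induction, the value that it stores in `LAST` is the deepest writer of $k$ in $\sigma$. ∎

**Lemma B.8 (Candidates).** *Let $u$ be an advanced non-root commit. Suppose that all searches that complete before a call `find(u,k)` returns are correct. Then the call returns $z=last(u,k)$ if $z$ lies below $up(u,h)$, and it returns `null` otherwise.*

*Proof.* Every non-null candidate writes $k$, and `find` accepts only candidates on the path to $u$ and below $up(u,h)$. It suffices to show that $z$ is collected when it lies below $up(u,h)$.

We show that, until $z$ is collected, each call `collect(v,lo,hi,k)` satisfies the following invariant.

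> The commit $v$ is at or above $u$ and ends a level-$lo$ segment. The commit $z$ is at or above $v$, and below $a=up(v,hi)$. The level-$lo$ segment $\sigma$ that contains $z$ on this path has a finished job, and $(\sigma,k)$ has entered $I=[lo,hi]$.

The invariant holds for the first call, since $z$ is advanced.

If $(\sigma,k)$ won in $I$, the marker has `new` equal to $z$ by Lemma B.7. If $hi=lo+1$, then $\sigma$ ends at $v$ or at $up(v,lo)$, and one of the two `LAST` entries is $z$. In the remaining case, $(\sigma,k)$ lost in $I$ and entered $L=[lo,mid]$.

Put $v_0=v$ and $v_{i+1}=up(v_i,mid)$. Suppose that the loop reaches $v_i$, where $i\le2$ and $z$ is at or above $v_i$. It reads the marker of $L$ with the anchor $v_{i+1}$. There are three cases.

1. *$z$ is below $v_{i+1}$.* Then $\sigma$ has this anchor, so the marker is set. The recursive call on $L$ satisfies the invariant.

2. *$z$ is at or above $v_{i+1}$, and the marker is empty.* Then $v_{i+1}$ is not the root, and the procedure continues from $v_{i+1}$.

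3. *$z$ is at or above $v_{i+1}$, and the marker is set.* It holds an item of a level-$lo$ segment $\sigma'$ with the $mid$-anchor $v_{i+1}$. This segment may lie on another branch, and its job may be unfinished. The commit $v_{i+1}$ is strictly between $a$ and $v$, so its depth is not divisible by $2^{hi}$. Hence $\sigma'$ has the $hi$-anchor $a$, and it lies below $\sigma$. By Lemma B.6, the position $y$ of its item is the topmost writer of $k$ in $\sigma'$.

   Suppose that a level-$lo$ segment below $v_{i+1}$ and above $\sigma'$ writes $k$. By Lemmas B.3 and B.6, it lost in $I$ and entered $L$ before the job of $\sigma'$ started. Then $\sigma'$ could not have won this marker. So there is no such segment, and $last(y.parent,k)=z$.

   Moreover, $z$ is below $a$, and hence below $up(y.parent,h)$. By Lemma B.7 and the correctness of earlier searches, the marker has `old` equal to $z$. The recursive call reads the same marker and collects $z$.

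If the second case occurs three times, then $z$ is at or above $v_3$. The level-$mid$ segment $\tau$ that contains $z$ ends more than $2^{mid+1}$ above $u$, so its job is finished by Lemma B.3. Its input contains the item of $\sigma$ for $k$. Therefore $(\tau,k)$ has entered $[mid,hi]$. Since $up(v_3,hi)=a$, the recursive call on $[mid,hi]$ satisfies the invariant.

The intervals shrink, so $z$ is eventually collected. ∎

**Lemma B.9 (Checkpoints).** *Suppose that all searches completed so far are correct, and let $x$ end a segment of level $h$. Call $(k,z)$ live at $x$ if $z=last(x,k)$ is a commit that does not map $k$ to `absent`. Only live pairs are stored in the `FULL` entries of $x$. When the job is finished, all live pairs are stored there, and the list `kept` returned by its last round contains each of them once.*

*Proof.* By the correctness of searches, the test in `checkpoint` accepts exactly the live pairs among those it examines. A pair that is live at $x$ is either written inside the segment or live at $up(x,h)$.

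The $2^h$ rounds examine each pair of the first kind once. By induction along the path, round $0$ sets `todo` to the list of pairs of the second kind, which is empty if $up(x,h)$ is the root. This list has at most $n\le2^h$ elements, and each round examines one. ∎

*Proof of Theorem B.2.* We show that all searches are correct, by induction on their completion times. By Lemma B.8, each iteration of `search` either returns $last(u,k)$ or moves to an ancestor with the same value of $last$. At the root, `null` is the right answer.

After three iterations, the current commit is more than $2^{h+1}$ above the original one. If it is the root, the `FULL` entry is `null`. Otherwise its level-$h$ job is finished by Lemma B.3, and Lemma B.9 shows that the result is correct.

The history of a version consists of the updates in the commits on its root path, followed by those in its buffer. A lookup checks the two newest buffers directly, and obtains the latest remaining write from a correct search. ∎

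**Theorem B.10 (Linearizability).** *The operations `lookup` and `update` are linearizable.*

*Proof.* Order the completed operations by their responses. This order respects real time, and each version is produced before it is used. By Theorem B.2, every result agrees with the sequential specification. ∎

**Theorem B.11 (Wait-Freedom).** *The operations `lookup` and `update` are wait-free.*

*Proof.* The bounds of Lemma A.1 hold for all coins and all schedules. The cache of Theorem A.10 is itself wait-free. ∎

Together with Lemma A.1 and Theorems A.8–A.10, this proves the Main Theorem. The last result uses the standard root-pointer construction [13].

**Corollary B.12 (Writable Snapshots).** *Count a cache access as one step, and let $n$ be a known bound on the number of keys in a dictionary. There is a linearizable mutable dictionary with writable snapshots in $O(1)$ steps, lookups in $O(\log\log n)$ steps, and lock-free insertions and removals. Any execution of $M$ operations, with at most $c$ pending at a time, takes $O(cM\log\log n)$ steps.*

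*Proof.* Represent a mutable dictionary by a pointer to a version. A lookup reads the pointer and looks up the key in that version. A snapshot copies the pointer into a new dictionary. Both are linearized at the read.

A modification reads the pointer, calls `update`, and tries to install the result with `CAS`, retrying on failure. It is linearized at its successful `CAS`. Every failure is caused by a success, so modifications are lock-free.

One success causes at most $c-1$ failures, so there are $O(cM)$ calls to the persistent dictionary. Each inner commit accounts for $B-1$ updates whose results are used again, and these results must have been installed. Hence $N\le2M$, and Theorem A.9 gives the bound. ∎
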